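\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{Pro}{Proposition}[section]
\newtheorem{T}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[The first returning speed and the last exit speed on groups]
{The first returning speed and the last exit speed of random walks on groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\{X_n\}$ be an irreducible random walk on an infinite finitely generated group $\Gamma$. Let $u_n$ and $f_n$ be its return and first return probabilities, $F(t)=\sum f_nt^n$, and $R$ the radius of convergence of $\sum u_nt^n$. We prove that if $\Gamma$ is not virtually $\mathbb Z$ or $\mathbb Z^2$, then $f_n/u_n\to(1-F(R))^2>0$ along the multiples of the period. No symmetry, moment or regularity condition is imposed on the steps. Thus the first returning time and the last exit time have asymptotically proportional local probabilities. On every group that is virtually $\mathbb Z$ or $\mathbb Z^2$, this fails for some transient symmetric walk. The case of simple random walk proves a conjecture of Tang for all Cayley graphs.
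\end{abstract}
\maketitle

\section{Introduction}

Let $\Gamma$ be a countable group with identity $e$. Let $X_0=e$ and $X_n=g_1\cdots g_n$, where the $g_i$ are independent with law $\mu$. We assume that the walk is irreducible, that is, the support of $\mu$ generates $\Gamma$ as a semigroup. Its period is denoted by $d$. Put
$$\tau=\inf\{n\ge1:X_n=e\},\qquad L=\sup\{n\ge0:X_n=e\},$$
$f_n=P(\tau=n)$, $u_n=P(X_n=e)$, $F(t)=\sum f_nt^n$ and $U(t)=\sum u_nt^n$. Let $R$ be the radius of convergence of $U$. For a transient walk, $P(L=n)=(1-F(1))u_n$.

Zhang, Zhao and Wang \cite{ZZW} measured the first returning speed and the last exit speed of a Markov chain by weighted moments. When $F(R)<1$, they showed that $E(R^\tau\tau^k;\tau<\infty)$ and $E(R^LL^k)$ are finite together, and they allowed certain concave factors in the weight. Is there a single speed behind this coincidence, in the sense that $P(\tau=n)/P(L=n)$ has a positive limit? For a general chain there is not, since $\{f_n\}$ can be any defective distribution. Which groups force such a limit for every step distribution?

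We answer this question for finitely generated groups. Consider the following condition.
\begin{itemize}
\item[(H)] Either $\Gamma$ is infinite, finitely generated and not virtually $\mathbb Z$ or $\mathbb Z^2$, or $\Gamma$ has a finitely generated subgroup that is not virtually nilpotent.
\end{itemize}
The second alternative includes all countable nonamenable groups. We prove that under (H) every irreducible walk satisfies
\begin{equation}\label{main}
\lim_{n\to\infty,\ d\mid n}\frac{f_n}{u_n}=(1-F(R))^2>0 .
\end{equation}
Each group that is virtually $\mathbb Z$ or $\mathbb Z^2$ carries a transient counterexample.

The ratio $f_n/u_n$ is the probability that a bridge of length $n$ has no intermediate return. So we must show that returns far from both ends are rare. Such returns cut the bridge into independent loops. For superpolynomial growth, we attach a direction to each loop. We show that loops with different directions meet rarely, and that the growth of the group forces at least three different directions. A count of triple points then shows that there are few far returns. For polynomial growth we permute commuting steps instead.

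In \S2 we state the theorems and reduce them to one estimate. Independent loops are studied in \S3. The estimate is proved in \S4 for superpolynomial growth and in \S5 for polynomial growth. The counterexample ends \S5.

We use the following notation. Let $\nu$ be a measure on $\Gamma$ of mass at most one, with convolution powers $\nu^n$. A path $\omega=(g_1,\dots,g_n)$ has length $|\omega|=n$, positions $X_i=g_1\cdots g_i$ and weight $\nu(\omega)=\prod\nu(g_i)$. It is a \emph{loop} if $X_n=e$, and its times are then read modulo $n$. The law $P^\nu_n$ on loops of length $n$ is proportional to the weight. It is invariant under rotation of the steps. A \emph{chord} is a set of two times with the same position, and a \emph{triangle} is a set of three such times. They cut the loop into two or three \emph{arcs}, which are again loops. The positive constants $c,C$ may change from line to line. They depend only on the group, the step distribution and fixed exponents.

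\section{General results for random walks on groups}

In \cite{CNW}, limits such as (\ref{main}) are derived from regularity of the sequence $\{u_n\}$, which is usually supplied by a local limit theorem. In \cite{DK}, (\ref{main}) is proved for transient asymptotically stable walks on lattices. In \cite[Proposition 4.1]{Go}, it is obtained from asymptotics of the form $CR^{-n}n^{-\beta}$ with $\beta>1$, and hence for symmetric finitely supported walks on nonelementary hyperbolic groups. In \cite[Conjecture 1.4]{Ta}, Tang conjectured (\ref{main}) for simple random walk on every transient transitive graph, and verified it in further examples. The range of the bridge is computed for several groups in \cite{BIK}. The inequality $F(R)<1$ goes back to Guivarc'h, see \cite[Theorem 7.8]{W1}.

The next three theorems require no knowledge of the asymptotics of $u_n$. They contain Tang's conjecture for Cayley graphs. Other transitive graphs are not treated here.

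\begin{T}\label{t1}
There is an absolute constant $\gamma>0$ with the following property. If $\Gamma$ satisfies {\rm(H)} and $\mu$ is irreducible, then there is $C<\infty$ such that
\begin{equation}\label{far}
\sum_{t=M}^{N-M}u_tu_{N-t}\le CM^{-\gamma}u_N\qquad\text{for all }M,N\ge1 .
\end{equation}
\end{T}

\begin{T}\label{t2}
Suppose that $\Gamma$ satisfies {\rm(H)} and $\mu$ is irreducible. Let $n\to\infty$ along the multiples of $d$.

(1) The limit (\ref{main}) holds. Equivalently,
$$\frac{P(\tau=n)}{P(L=n)}\to\frac{(1-F(R))^2}{1-F(1)}>0 .$$

(2) For every nonnegative sequence $\{w(n)\}$, $E(w(\tau);\tau<\infty)<\infty$ if and only if $E(w(L))<\infty$.

(3) Under $P_n^\mu$, $n^{-1}|\{X_0,\dots,X_n\}|\to1-F(R)$ in probability.
\end{T}

\begin{T}\label{t3}
For an infinite finitely generated group $\Gamma$, the following are equivalent.

(a) $\Gamma$ is not virtually $\mathbb Z$ or $\mathbb Z^2$.

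(b) For every transient irreducible walk, $f_n/u_n$ has a positive limit along the multiples of the period.

(c) Statement (2) of Theorem \ref{t2} holds for every transient irreducible walk.
\end{T}

Theorem \ref{t3} follows from Theorem \ref{t2} and Example \ref{ex}. For the other two we use two known facts, see \cite{W2}. First, $\mu^d$ is irreducible and aperiodic on a subgroup of index $d$. This subgroup inherits (H), so we may assume that $d=1$. Second, Gerl's theorem \cite{Ge} says that every irreducible aperiodic walk on a countable group satisfies
\begin{equation}\label{gerl}
u_n/u_{n+1}\to R .
\end{equation}
When $\mu(e)>0$, put
$$A_N=\max_{0\le n\le N}\frac1{u_n}\sum_{t=0}^nu_tu_{n-t}.$$
The following estimate is proved in \S\S3--5. We have not tried to optimize its exponent.

\begin{Pro}\label{top}
Let $\beta=10^{-40}$. Suppose that $\Gamma$ satisfies {\rm(H)} and that $\mu$ is irreducible and aperiodic. After $\mu$ is replaced by a suitable convolution power, we have $\mu(e)>0$ and
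$$\sum_{N^{1-\beta}\le t\le N-N^{1-\beta}}u_tu_{N-t}\le CA_NN^{-\beta}u_N\qquad\text{for all }N\ge1.$$
\end{Pro}

\begin{proof}[Proof of Theorem \ref{t1}]
By (\ref{gerl}), a bounded shift of a large index changes $u_n$ by a bounded factor. Also $u_tu_{N-t}\le u_N$. So it suffices to prove (\ref{far}) for the convolution power in Proposition \ref{top} and for large $N$. Write $A=A_N$.

Let $k\le N^{1-\beta}$. Under $P_N^\mu$, let $Z_s$ be the number of $t\in[k,2k)$ with $X_{s+t}=X_s$. If $s,s'$ are at cyclic distance at least $2k$, then Proposition \ref{top}, applied at the lengths $t+t'$, gives
$$E(Z_sZ_{s'})=\sum_{k\le t,t'<2k}\frac{u_tu_{t'}u_{N-t-t'}}{u_N}\le CAk^{-\beta}\sum_{n=0}^N\frac{u_nu_{N-n}}{u_N}\le CA^2k^{-\beta}.$$
For the other pairs, $E(Z_sZ_{s'})\le2A^2$ by Lemma \ref{loc} below. Hence
$$(EZ_0)^2\le E\Big(\frac1N\sum_sZ_s\Big)^2\le CA^2\Big(k^{-\beta}+\frac kN\Big)\le CA^2k^{-\beta}.$$
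Sum over $k=M,2M,4M,\dots$ and use Proposition \ref{top} for the middle range. We obtain
$$\sum_{t=M}^{N-M}u_tu_{N-t}\le CA_NM^{-\beta/2}u_N .$$
After enlarging $C$, this holds for all $M,N$. Thus $A_N\le2M+CM^{-\beta/2}A_N$. A fixed large $M$ shows that $A_N$ is bounded, and (\ref{far}) follows with $\gamma=\beta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By (\ref{far}), (\ref{gerl}) and Fatou's lemma, $U(R)<\infty$. Hence $F(R)<1$. Put $F_M=\sum_{i\le M}f_iR^i$. The $P_n^\mu$-probability of no return in $[1,M]\cup[n-M,n-1]$ is
$$1-2\sum_{i\le M}\frac{f_iu_{n-i}}{u_n}+\sum_{i,j\le M}\frac{f_if_ju_{n-i-j}}{u_n}\longrightarrow(1-F_M)^2 .$$
By (\ref{far}) it differs from $f_n/u_n$ by at most $CM^{-\gamma}$. This proves (1), and (2) follows.

For (3), let $Y_s$ be the indicator that $X_s$ is revisited in the next $M$ steps. The same computation gives $EY_s\to F_M$, and $E(Y_sY_{s'})\to F_M^2$ uniformly over $s,s'$ at cyclic distance at least $M$. So $n^{-1}\sum_s(1-Y_s)\to1-F_M$ in probability. Count each point of the range at its last visit in $[0,n)$. By (\ref{far}), the size of the range differs from $\sum_s(1-Y_s)$ by at most $CnM^{-\gamma}+2M$ in mean. Now let $M\to\infty$.
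\end{proof}

We close this section with two elementary lemmas.

\begin{Lemma}\label{loc}
Suppose that $\mu(e)>0$, and let $\mathcal N$ be the number of $t\in[0,N]$ with $X_t=e$. Under $P^\mu_N$, we have $E\mathcal N^j\le j!A_N^j$ for $j\ge1$, and $P(\mathcal N>x)\le2\exp(-x/(2A_N))$.
\end{Lemma}
\begin{proof}
The number of nondecreasing $j$-tuples of such times has mean $u^{*(j+1)}_N/u_N\le A_N^j$. This gives the moments, and hence $E\exp(\mathcal N/(2A_N))\le2$.
\end{proof}

\begin{Lemma}\label{lazy}
If $\nu(e)>0$, then for large $n$ the $P^\nu_n$-probability that fewer than $cn$ steps equal $e$ is at most $\exp(-cn)$.
\end{Lemma}
\begin{proof}
By supermultiplicativity, there is $\rho\in(0,1]$ with $\nu^n(e)\le\rho^n$ and $\nu^n(e)^{1/n}\to\rho$. Let $\varepsilon=\nu(e)/8$ and $k=\lfloor\varepsilon n\rfloor$. Let $B_n$ be the weight of the loops of length $n$ with fewer than $\varepsilon n$ steps $e$. We can insert $k$ marked steps $e$ in $\binom{n+k}k\ge\varepsilon^{-k}$ ways. Each resulting loop has at most $2^{2k+1}$ markings. Hence $8^kB_n\le2^{2k+1}\rho^{n+k}$, and so $B_n\le2^{1-k}\rho^n$.
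\end{proof}

\section{Intersections of independent loops}

In this section $S=S^{-1}$ is a finite set that contains $e$ and generates a subgroup which is not virtually nilpotent. By Gromov's theorem \cite{Gr}, in the form of \cite{DW},
\begin{equation}\label{growth}
\log|S^k|/\log k\to\infty\qquad\text{as }k\to\infty .
\end{equation}
We assume that $\nu>0$ on $S^2$, and write $v_n=\nu^n(e)$ and $P_n=P^\nu_n$.

Let $N$ be large and $m=\lfloor N^{0.9}\rfloor$. Put
$$D_0=\{y:P_n(\text{the loop visits }y)\ge N^{-3}\text{ for some }1\le n\le N\}.$$
Then $|D_0|\le N^5$. Two independent loops of lengths at most $N$ have a common point outside $D_0$ with probability at most $N^{-2}$. Put
$$\chi(y)=\big(1-N^{-0.1}\inf\{k\ge0:y\in S^kD_0\}\big)^+,\qquad D=\{\chi>0\}.$$
Then $\log|D|\le CN^{0.1}$.

Fix $r>0$, an integer $W\in[1,2N]$ and a number $\Lambda\ge1$. All estimates in this section are uniform in these three parameters. A \emph{window} is a set of $W$ consecutive integers. For finite $J\subset\mathbb Z$, choose a path $\omega$ from $e$ to $y$ with $|\omega|\in J\cap[1,\infty)$, with probability proportional to $r^{|\omega|}\nu(\omega)$. Let $M_J(y)$ be the law of its first step.

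A \emph{direction} is a pair $(\kappa,\kappa^*)$ of probability measures on $\Gamma$. We write $\mathrm{tv}$ for the total variation distance, and compare two directions by the larger of their two distances. Suppose that a direction is attached to each loop of length $n$, possibly using additional randomness. Put
$$\epsilon_i=1_{\{X_i\in D\}}\Big(\mathrm{tv}(M_{\{i\}}(X_i),\kappa)^2+\frac1W\sum_{J\ni i}\mathrm{tv}(M_J(X_i),\kappa)^2\Big),$$
where the sum is over windows. Define $M_J^*$ and $\epsilon_i^*$ in the same way from the measure $g\mapsto\nu(g^{-1})$, the reversed loop $\{X_{-i}\}$ and $\kappa^*$. Let
$$\mathcal E=\sum_{i=1}^{n-2m}(\epsilon_i+\epsilon_i^*).$$
A length $n\in[N^{0.99},N]$ is \emph{regular} if directions can be attached so that $E_n\mathcal E\le N^{0.3}$. For each regular length we fix such a choice.

The \emph{overlap} $O(\omega,\omega')$ of two loops of lengths $n,n'$ is the number of $(i,i')\in[0,n)\times[0,n')$ with $X_i=X'_{i'}$. Let $O^+$ count those pairs which also satisfy
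$$1\le i\le n-2m,\qquad1\le i'\le n'-2m,\qquad|i-i'|\le W/2 .$$
Let $O^-$ be the same count for the reversed loops. A loop is \emph{tame} if it visits no point more than $\Lambda$ times. For $j\in\{2,3\}$ and tame loops $\omega_1,\dots,\omega_j$, put
$$\varphi_\alpha=\Big(N^{-\alpha}+\frac1{\Lambda N}\sum_{a<b}O(\omega_a,\omega_b)\Big)^{-1}.$$
If one of the loops is not tame, put $\varphi_\alpha=N^\alpha$. We call $(n_1,\dots,n_j)$ \emph{$\alpha$-separated} if $E\varphi_\alpha\ge N^{\alpha/10^8}$ for independent loops with laws $P_{n_1},\dots,P_{n_j}$.

This section has two results.

\begin{Pro}\label{reg}
Put $V_r(I)=\sum_{n\in I}r^nv_n$. For an interval of integers $I\subset[N^{0.99},N]$, let $I^+=\{n\ge m:\mathrm{dist}(n,I)\le W\}$. Then
$$V_r(\{n\in I:n\text{ is not regular}\})\le CN^{-0.1}V_r(I^+).$$
\end{Pro}

\begin{Pro}\label{sep}
Fix $0<\alpha\le0.01$ and let $N$ be large. Let $j\in\{2,3\}$ and let $n_1,\dots,n_j\in[N^{1-\alpha},N]$ be regular. Suppose that any two of the corresponding independent loops satisfy
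\begin{equation}\label{cond}
P\big(\text{both are tame},\ O>\Lambda N^{1-\alpha},\ \min(O^+,O^-)\le\Lambda N^{0.4}\big)\le N^{-\alpha}.
\end{equation}
Then $(n_1,\dots,n_j)$ is $\alpha$-separated.
\end{Pro}

The first rests on a truncated chain rule for information, in the spirit of the entropy method of \cite{KV}.

\begin{Lemma}\label{info}
Let $Y,\xi_0,\xi_1,\dots$ be discrete random variables, $\mathcal F_l=\sigma(\xi_0,\dots,\xi_l)$ and $q_l(y)=P(Y=y\mid\mathcal F_l)$. Let $\Delta_l$ be the total variation distance between the laws of $\xi_{l+1}$ given $\mathcal F_l$ and given $(\mathcal F_l,Y)$. For every $\varepsilon>0$,
$$E\sum_l1_{\{q_l(Y)\ge\varepsilon\}}\Delta_l^2\le\log(1+1/\varepsilon).$$
\end{Lemma}
\begin{proof}
Let $\psi(x)=(x+\varepsilon)\log(1+x/\varepsilon)-x$. Then $0\le\sum_y\psi(q_l(y))\le\log(1+1/\varepsilon)$. Fix $y$ and put $q=q_l(y)$. Let $\pi$ be the law of $\xi_{l+1}$ given $\mathcal F_l$, and $\pi_y$ its law given also $Y=y$. Then $q_{l+1}(y)=q\,\pi_y(\xi_{l+1})/\pi(\xi_{l+1})$. So the conditional mean of $\psi(q_{l+1}(y))-\psi(q)$ equals $q+\varepsilon$ times the relative entropy of $(q\pi_y+\varepsilon\pi)/(q+\varepsilon)$ with respect to $\pi$. By Pinsker's inequality this is at least
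$$\frac{2q^2}{q+\varepsilon}\,\mathrm{tv}(\pi_y,\pi)^2\ge1_{\{q\ge\varepsilon\}}\,q\,\mathrm{tv}(\pi_y,\pi)^2 .$$
Sum over $y$ and $l$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{reg}]
Choose a loop with length $n\in I^+$, with probability $r^n\nu(\omega)/V_r(I^+)$. For $0\le l<m$, let $\kappa_l$ be the law of $g_{l+1}$ given $g_1,\dots,g_l$. Fix a window $J$ and an independent uniform element $t$ of $J$. Let $Y=(X_t,n-t)$ if $1\le t\le n$, and let $Y$ be an extra symbol otherwise. Use the filtration $\mathcal F_l=\sigma(g_1,\dots,g_l,t\wedge(l+1))$.

On $\{t>l\}$, the law of $g_{l+1}$ given $\mathcal F_l$ is $\kappa_l$. Suppose also that $n\in I$ and $t\le n-m$. Then $t'+(n-t)\in I^+$ for every positive $t'\in J$. So, given $(\mathcal F_l,Y)$, the restriction on the total length excludes no value of $t$ in $J\cap(l,\infty)$. Hence the conditional law of $g_{l+1}$ is $M_{J-l}(X_l^{-1}X_t)$.

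Take $\varepsilon=(4N^2|D|)^{-1}$. Given $\mathcal F_l$, at most $4N|D|$ values of $Y$ have $X_l^{-1}X_t\in D$. Those with $q_l(Y)<\varepsilon$ therefore have total probability at most $1/N$. Lemma \ref{info} gives
$$\sum_{l<m}E\Big(\mathrm{tv}\big(M_{J-l}(X_l^{-1}X_t),\kappa_l\big)^2;\ n\in I,\ l<t\le n-m,\ X_l^{-1}X_t\in D\Big)\le CN^{0.1}.$$
Sum this over the at most $3N$ windows that meet $[1,N]$. In the $l$-th term rotate the loop by $l$, so that $\kappa_l$ becomes a function of the last $l$ steps. Define $\kappa$ to be this function, with $l$ independent and uniform in $[0,m)$.

The same argument, with the same $\kappa$, applies when windows are replaced by single points. Applied to the reversed loop, it defines $\kappa^*$. Altogether
$$E(\mathcal E;n\in I)\le CN^{1.1}/m\le CN^{0.2}.$$
Markov's inequality completes the proof.
\end{proof}

The growth of the group enters through the next lemma. Its first step is the averaging argument of \cite{CS}. For a finite set $B$, let $\|\cdot\|$ be the norm of $\ell^1(\Gamma\times B)$, and put $(gh)(y,i)=h(g^{-1}y,i)$.

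\begin{Lemma}\label{plane}
Fix $0<\sigma\le10^{-4}$ and $c>0$. Let $h\ge0$ satisfy $\|h\|=1$ and $\|h1_{D_0\times B}\|\ge cN^{-\sigma}$. For large $N$, no subspace of dimension at most two lies within distance $N^{-8\sigma}/300$ of all the functions $gh$, $g\in S^2$.
\end{Lemma}
\begin{proof}
By (\ref{growth}) there is $k=N^{o(1)}$ with $|S^k|\ge2N|D_0|$. For any $\Phi\ge0$, averaging over $S^k$ gives $g\in S^k$ with $\|(g\Phi)1_{D_0\times B}\|\le\|\Phi\|/(2N)$. So for $\xi\ge1/N$,
\begin{equation}\label{iso}
\|\Phi1_{D_0\times B}\|\ge\xi\|\Phi\|\quad\Longrightarrow\quad\max_{s\in S}\|s\Phi-\Phi\|\ge\frac{\xi}{2k}\|\Phi\| .
\end{equation}
Put $\delta=N^{-2\sigma}$ and $\zeta=\delta^4/300$. By (\ref{iso}), $\|sh-h\|\ge\delta$ for some $s\in S$. For real $x,y$, the norm of $xh+y\,sh$ is at least $|x+y|$, and at least $\delta\max(|x|,|y|)-|x+y|$. Hence
\begin{equation}\label{basis}
\|xh+y\,sh\|\ge\tfrac12\delta\max(|x|,|y|).
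\end{equation}
Let $\mathcal W$ be the span of $h$ and $sh$.

Suppose that a subspace as in the statement exists. Its approximations of $h$ and $sh$ satisfy (\ref{basis}) with $\delta/4$ in place of $\delta/2$, so they form a basis of it. It follows that every $gh$, $g\in S^2$, is within $17\zeta/\delta$ of $\mathcal W$. Define the pointwise maximum
$$\Phi=\max\{|w|:w\in\mathcal W,\ \|w\|\le1\}.$$
Then $\Phi\ge h$, and $\|\Phi\|\le4/\delta$ by (\ref{basis}).

Fix $s'\in S$, and let $e_1,e_2$ be the errors in approximating $s'h$ and $s'sh$ by $\mathcal W$. Put $e_0=2(|e_1|+|e_2|)/\delta$, so that $\|e_0\|\le68\zeta/\delta^2$. If $w\in\mathcal W$ and $\|w\|\le1$, then $s'w$ differs pointwise by at most $e_0$ from an element of $\mathcal W$ of norm at most $1+\|e_0\|$. Thus $s'\Phi\le(1+\|e_0\|)\Phi+e_0$. Since $\|s'\Phi\|=\|\Phi\|\ge1$,
$$\|s'\Phi-\Phi\|\le4\|e_0\|\,\|\Phi\|\le\delta^2\|\Phi\| .$$
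For large $N$ this contradicts (\ref{iso}) with $\xi=c\delta N^{-\sigma}/4$.
\end{proof}

\begin{Lemma}\label{three}
Fix $0<\sigma\le10^{-4}$ and put $\eta=N^{-10\sigma}$. Let $\pi_n$ be $1/N$ times the mean number of visits to $D_0$ under $P_n$. Suppose that $N$ is large, $n$ is regular and $\pi_n\ge N^{-\sigma}$. Then, for any two fixed directions, the direction of the loop is at distance more than $\eta$ from both with probability at least $\eta$.
\end{Lemma}
\begin{proof}
Let $B=[2m,n-2m]\cap\mathbb Z$ and
$$h(y,i)=\chi(y)\,\frac{\nu^{i-1}(y)\,\nu^{n-i-1}(y^{-1})}{Nv_n}.$$
Then $\|h\|\le v_{n-2}/v_n\le\nu(e)^{-2}$.

We first bound the mass of $h$ on $D_0\times B$ from below. By Lemma \ref{lazy}, outside an exponentially small event, a loop of length $n$ can be shortened in at least $cn^2$ ways by deleting two steps $e$. Each shorter loop arises in at most $n^2$ ways, and at most two visits to $D_0$ are lost. Hence $(v_{n-2}/v_n)\pi_{n-2}\ge c\pi_n-C/N$, and
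$$\|h1_{D_0\times B}\|\ge c\pi_n-Cm/N\ge cN^{-\sigma}.$$

Let $g\in S^2$. Since $|\chi(g^{-1}y)-\chi(y)|\le2N^{-0.1}$, the function $gh$ is within $CN^{-0.1}$ of
$$(y,i)\mapsto\frac{\chi(y)P_n(X_i=y,\ X_1=X_{n-1}=g)}{N\nu(g)\nu(g^{-1})}.$$
Given $X_i=y$, the positions $X_1$ and $X_{n-1}$ are independent, with laws $M_{\{i\}}(y)$ and $M^*_{\{n-i\}}(y)$. By the Cauchy--Schwarz inequality, replacing these laws by $\kappa$ and $\kappa^*$ costs at most $C(E_n\mathcal E/N)^{1/2}$ in norm. So $gh$ is within $CN^{-0.1}$ of
$$(y,i)\mapsto\frac{\chi(y)E_n\big(\kappa(g)\kappa^*(g);X_i=y\big)}{N\nu(g)\nu(g^{-1})}.$$

Suppose that the assertion fails. Then there are disjoint events $G_1,G_2$, of total probability at least $1-\eta$, on each of which the direction is within $\eta$ of a fixed one. Hence every $gh$, $g\in S^2$, is within $C\eta$ of the span of the two functions $\chi(y)P_n(X_i=y,G_a)$, $a=1,2$. For $h/\|h\|$ this distance is at most $CN^{-9\sigma}$, which contradicts Lemma \ref{plane}.
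\end{proof}

\begin{proof}[Proof of Proposition \ref{sep}]
Consider the four disjoint intervals $(N^{-100\sigma},N^{-\sigma})$ with $\sigma=\alpha/100^i$, $1\le i\le4$. One of them contains none of $\pi_{n_1},\dots,\pi_{n_j}$. Fix this $\sigma$ and put $\eta=N^{-10\sigma}$. Call the $a$-th loop \emph{diffuse} if $\pi_{n_a}\le N^{-100\sigma}$. Lemma \ref{three} applies to the other loops.

By independence, Markov's inequality and Lemma \ref{three}, the following two properties hold together with probability at least $\eta^2/8$.
\begin{itemize}
\item Each diffuse loop visits $D_0$ at most $2N^{1-100\sigma}$ times.
\item The directions of the other loops are pairwise more than $\eta$ apart.
\end{itemize}
We discard the events in (\ref{cond}), the event that some loop has $\mathcal E>N^{0.35}$, and the event that two loops meet outside $D_0$. Their total probability is at most $CN^{-\alpha}$. Since $20\sigma\le\alpha/5$, an event of probability at least $\eta^2/9$ remains.

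On this event suppose that all the loops are tame, and take two of them. If one is diffuse, then $O\le2\Lambda N^{1-100\sigma}$. Otherwise we may assume, after reversing time if necessary, that $\mathrm{tv}(\kappa,\kappa')>\eta$. If $(i,i')$ is counted by $O^+$, then $X_i=X'_{i'}\in D$, and at least $W/2$ windows contain both $i$ and $i'$. The triangle inequality gives $\eta^2\le4(\epsilon_i+\epsilon'_{i'})$. Each time belongs to at most $\Lambda$ such pairs, so
$$O^+\le4\Lambda\eta^{-2}(\mathcal E+\mathcal E')\le\Lambda N^{0.4}.$$
The event in (\ref{cond}) has been discarded, so $O\le\Lambda N^{1-\alpha}$.

Thus $\varphi_\alpha\ge N^{100\sigma}/7$ on the remaining event. This is also true if some loop is not tame. Hence $E\varphi_\alpha\ge N^{80\sigma}/63\ge N^{\alpha/10^8}$ for large $N$.
\end{proof}

\section{The first returning speed for groups of superpolynomial growth}

In this section we prove Proposition \ref{top} under the second alternative of (H). Let $S$ be as in \S3. After passing to a convolution power, we have $\mu>0$ on $S^2$. Write $\mu=\theta\delta_e+\nu$ with $\theta=\mu(e)/2$. We use the notation of \S3 for this $\nu$.

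For a measure on loops of the form $Q(\omega)=b(|\omega|)\nu(\omega)$, define a measure on $j$-tuples of loops by concatenation:
$$T_j(\omega_1,\dots,\omega_j)=Q(\omega_1\cdots\omega_j).$$
It is symmetric. Given their lengths $n_a$, the loops are independent with laws $P_{n_a}$.

The first lemma turns separation into a bound on chords. Its count of triangles is modelled on the count of trifurcations in \cite{BK}.

\begin{Lemma}\label{count}
Fix $0<\alpha_1\le0.01$, and put $\alpha_2=\alpha_1/10^9$ and $\gamma_1=\alpha_1/10^{17}$. Let $N$ be large, and suppose the following.

(i) $Q$ has mass at most one and is carried by lengths at most $9N$. The loops that are not tame have mass at most $N^{-10}$.

(ii) For $\alpha\in\{\alpha_1,\alpha_2\}$ and $j\in\{2,3\}$, the tuples whose lengths are at least $N^{1-\alpha}$, have sum at most $N$, and are not $\alpha$-separated have $T_j$-mass at most $C\Lambda^{j-1}N^{-\alpha}$.

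Then the number of chords with both arcs of length at least $N^{1-\gamma_1}$ has $Q$-integral at most $C\Lambda N^{1-\gamma_1}$ over $\{|\omega|\le N\}$.
\end{Lemma}
\begin{proof}
Put $\ell=N^{1-\alpha_2}$. Throughout the proof, loops $\omega$ have length at most $N$, and we only count chords, triangles and tuples whose arcs all have length at least $\ell$. By (i), loops that are not tame contribute a negligible amount to the $T_j$-integrals below. We evaluate $\varphi_\alpha$ on a chord or triangle through its arcs.

Let $\omega$ be tame. Split its circle of times into at most $CN/\ell$ blocks of diameter less than $\ell$. Classify the triangles by the three blocks they meet. Fix a triangle, and regard its arcs $\omega_1,\omega_2,\omega_3$ as half-open intervals of time. No arc meets all three blocks. So every triangle of the same class contains two times that lie in different arcs, and there are at most $\Lambda$ choices for its third time. The class therefore has at most $\Lambda\sum_{a<b}O(\omega_a,\omega_b)\le\Lambda^2N/\varphi_{\alpha_1}$ members.

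This holds for each member of the class, so the sum of $\varphi_{\alpha_1}$ over a class is at most $\Lambda^2N$. By rotation invariance,
$$\int\varphi_{\alpha_1}\,dT_3\le C\ell^{-1}(N/\ell)^3\Lambda^2N=C\Lambda^2N^{4\alpha_2}.$$
Since $\alpha_1/10^8=10\alpha_2$, (ii) shows that the triples under consideration have $T_3$-mass at most $C\Lambda^2N^{-6\alpha_2}$.

Now let $Z$ be the sum of $\varphi=\varphi_{\alpha_2}$ over the chords of a tame loop, and let $Z=0$ for other loops. Note that $\varphi\le N^{\alpha_2}$. The pairs of chords in $Z^2$ are of three kinds.

First, an endpoint of one chord may be within $\ell$ of an endpoint of the other. A chord has at most $C\ell\Lambda$ such partners, so these pairs contribute at most $C\Lambda NZ$.

Second, the chords may cross. The number of chords crossing a given one is at most the overlap of its two arcs, which is at most $\Lambda N/\varphi$. Since $2\varphi\varphi'\le\varphi^2+\varphi'^2$, these pairs contribute at most $\Lambda NZ$.

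For any other pair, we can remove two disjoint arcs, one for each chord, and a third loop of length at least $\ell$ remains. The original loop and the pair can be recovered from these three loops in at most $CN^2$ ways.

Therefore
$$\Big(\int Z\,dQ\Big)^2\le\int Z^2dQ\le C\Lambda N\int Z\,dQ+CN^{2+2\alpha_2}\Lambda^2N^{-6\alpha_2}.$$
Hence $\int Z\,dQ\le C\Lambda N$. By rotation invariance, $\int(n_1+n_2)\varphi\,dT_2\le C\Lambda N$. Using (ii) again, we get $\int(n_1+n_2)\,dT_2\le C\Lambda N^{1-\gamma_1}$. The left side is twice the integral of the number of chords.
\end{proof}

Condition (i) alone implies that $T_j$ has total mass at most $C\Lambda^{j-1}$. Indeed, a tame loop is a concatenation of $j$ loops in at most $(\Lambda+1)^{j-1}$ ways.

We now choose $Q$. Write $A=A_N$. Take a loop with law $P_N^\mu$, and delete each step $e$ independently with probability $1/2$. The remaining loop has law
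$$Q(\omega)=b(|\omega|)\nu(\omega),\qquad b(n)=\binom Nn\theta^{N-n}/u_N .$$
By Lemma \ref{lazy}, there is $c_0>0$ such that its length lies in $[2c_0N,(1-2c_0)N]$ except with probability $\exp(-cN)$. Deleting steps creates no visits, so the bounds of Lemma \ref{loc} hold under $Q$. Put $r_n=b(n+1)/b(n)=(N-n)/((n+1)\theta)$. Then
\begin{equation}\label{flat}
C_0^{-1}\le\frac{b(n+t)}{b(n)r_n^t}\le C_0\qquad\text{for }c_0N\le n\le(1-c_0)N,\quad|t|\le9\sqrt N,
\end{equation}
because $\log r_n$ has increments of order $1/N$ in and near this range.

We apply Lemma \ref{count} twice, first to short arcs.

\begin{Lemma}\label{short}
Let $\gamma_0=10^{-20}$. For large $N$ and $1\le k\le\sqrt N$,
$$\sum_{k/4\le t\le k/2}Q(|\omega|\ge t,\ X_t=e)\le CAk^{-\gamma_0}.$$
\end{Lemma}
\begin{proof}
We may assume that $k$ is large. Put $\lambda_n=Q(|\omega|=n)$ for $n\in[c_0N,(1-c_0)N]$, and let all sums over $n$ run over this range. Define
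$$Q'(\omega)=\frac1{C_0A}\sum_n\lambda_nr_n^{|\omega|}\nu(\omega),\qquad|\omega|\le9k,$$
and let $T_j'$ be the corresponding measures on tuples. We apply \S3 and Lemma \ref{count} to $Q'$, with $k$ in place of $N$, and with
$$W=2k,\qquad\Lambda=30A\log k,\qquad\alpha_1=0.01 .$$

By (\ref{flat}), $AQ'(\omega)$ is at most the probability that a loop with law $Q$ begins with $\omega$. By Lemma \ref{loc}, $Q'$ has mass at most one, and the loops that are not tame have mass at most $2(9k+1)^2k^{-15}$. So (i) holds.

For this $W$, the restriction $|i-i'|\le W/2$ is vacuous. Tame loops therefore satisfy $O\le O^++4\Lambda k^{0.9}$, and the event in (\ref{cond}) is empty. By Proposition \ref{sep}, a tuple in (ii) that is not $\alpha$-separated has an irregular length for every choice of $r$. Apply Proposition \ref{reg} with $I=[k^{0.99},k]$ for each $r=r_n$. The mass of these tuples is at most
$$Ck^{-0.1}\frac1{C_0A}\sum_n\lambda_nV_{r_n}([0,3k])^j\le Ck^{-0.1}\Lambda^{j-1},$$
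by the bound on the total mass of $T_j'$. So (ii) holds.

Restricting the conclusion of Lemma \ref{count} to arcs with lengths in $[k/4,k/2]$ gives
$$\sum_n\lambda_nV_{r_n}([k/4,k/2])^2\le CA^2k^{-10\gamma_0}\log k .$$
By (\ref{flat}), the sum in the lemma is at most $C_0\sum_n\lambda_nV_{r_n}([k/4,k/2])+k\exp(-cN)$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{top} for superpolynomial growth]
We apply Lemma \ref{count} to $Q$ with
$$W=\lfloor\sqrt N\rfloor,\qquad\Lambda=30A\log N,\qquad\alpha_1=\gamma_0/100 .$$
Condition (i) follows from Lemma \ref{loc}. To prove (ii), fix $\alpha\in\{\alpha_1,\alpha_2\}$. We check the two hypotheses of Proposition \ref{sep}, for lengths at least $N^{1-\alpha}$.

\emph{Regularity.} Split $[N^{0.99},N]$ into intervals of length $W$, the last one possibly shorter, and consider the boxes $I_1\times\dots\times I_j$. Up to exponentially small mass, we need only the boxes that contain a tuple whose sum $n$ lies in $[2c_0N,(1-2c_0)N]$. For such a box take $r=r_n$. By (\ref{flat}), on $I_1^+\times\dots\times I_j^+$ the measure $T_j$ is comparable to a multiple of $\prod_ar^{|\omega_a|}\nu(\omega_a)$. Each tuple lies in boundedly many of these enlarged boxes. So by Proposition \ref{reg}, the tuples with an irregular length have mass at most $CN^{-0.1}\Lambda^{j-1}$.

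\emph{Condition (\ref{cond}).} For two loops, let $O^0$ be the number of pairs of integers $(i,i')$ with $ii'\le0$, $|i-i'|\le W/2$ and $X_i=X'_{i'}$. Put $q=\Lambda WN^{-4\alpha}$.

Choose one of the $O$ intersection pairs uniformly, and rotate the two loops so that they start there. This preserves $P_n\otimes P_{n'}$. Indeed, such a rotation preserves the weights and $O$, and it is undone by another rotation of the same kind.

Divide the pairs $(i,i')\in[0,n)\times[0,n')$ into at most $CN^{1+\alpha}/W$ cells, in each of which $i$ varies by at most $N^{1-\alpha}/2$ and $i-i'$ by at most $W/2$. Order the intersection pairs in each cell by $i$, breaking ties arbitrarily. After rotation to one pair, each later pair of its cell is counted by $O^+$ or $O^0$. Each earlier pair is counted by $O^-$ or $O^0$. So at most $2\lceil q\rceil$ pairs in each cell lead to $\min(O^+,O^-)+O^0<q$. Hence
\begin{equation}\label{cell}
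P\big(O>\Lambda N^{1-\alpha},\ \min(O^+,O^-)+O^0<q\big)\le\frac{CqN^{1+\alpha}}{W\Lambda N^{1-\alpha}}=CN^{-2\alpha}.
\end{equation}

It remains to bound $O^0$. A pair with $i\ge0\ge i'$ counted by $O^0(\omega_1,\omega_j)$ satisfies $X_i=X_{i'}$ in the concatenation $\omega_1\cdots\omega_j$. By the symmetry of $T_j$, the other signs and the other pairs of loops behave in the same way. So the $T_j$-integral of $O^0(\omega_a,\omega_b)$ over tuples with tame concatenation is at most
$$C\Lambda^{j-1}\sum_{0\le t\le W/2}(t+1)\,Q(|\omega|\ge t,\ X_t=e)\le C\Lambda^{j-1}AW^{1-\gamma_0},$$
by Lemma \ref{short}. Thus
$$T_j\big(O^0(\omega_a,\omega_b)\ge q/2\big)\le C\Lambda^{j-1}N^{4\alpha-\gamma_0/2}\le C\Lambda^{j-1}N^{-3\alpha}.$$
Outside a set of tuples of lengths of mass $C\Lambda^{j-1}N^{-\alpha}$, we therefore have $P(O^0\ge q/2)\le N^{-2\alpha}$ for each pair of loops. Since $\Lambda N^{0.4}<q/2$, this and (\ref{cell}) give (\ref{cond}) for large $N$. So (ii) holds, and Lemma \ref{count} applies with $\gamma_1=10^{-39}=10\beta$.

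Finally we restore the deleted steps. Except with probability $N^{-10}$, no run of deleted steps is longer than $C\log N$. A chord of the original loop with both arcs of length at least $N^{1-\beta}$ then becomes a chord with both arcs of length at least $N^{1-\gamma_1}$. At most $C\log^2N$ chords have the same image. So the mean number of these original chords is at most $CAN^{1-10\beta}\log^3N$. By rotation invariance this mean equals
$$\frac N2\sum_{N^{1-\beta}\le t\le N-N^{1-\beta}}\frac{u_tu_{N-t}}{u_N},$$
and the proposition follows.
\end{proof}

\section{The first returning speed for groups of polynomial growth}

In the remaining case of (H), $\Gamma$ has a finitely generated torsion-free nilpotent normal subgroup $H$ of finite index, with Hirsch length at least three. Let $z$ be a primitive element of the centre of $H$, and put $K_0=\langle z\rangle$. The group $H/K_0$ is torsion-free nilpotent of Hirsch length at least two. So there are $a,b\in H$ whose images generate a copy of $\mathbb Z^2$. The subgroups $K_1=\langle z,a\rangle$ and $K_2=\langle z,b\rangle$ are free abelian of rank two, and $K_1\cap K_2=K_0$.

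Let $w$ be the loop that consists of $(e,a,a^{-1},b,b^{-1})$ followed by $(h,e,z,z^{-1},h^{-1})$ for one representative $h$ of each coset of $H$. Choose a convolution power $\mu_0$ of the original law that is positive on all the letters of $w$, and take $\mu=\mu_0^{|w|}$. We realize $P^\mu_N$ by grouping the steps of a $\mu_0$-loop into $N$ blocks of length $|w|$. The $\mu_0$-steps are called \emph{small steps}. Times and visits always refer to the $\mu$-loop.

\begin{Lemma}\label{word}
Let $G$ be the following event: for $K\in\{\Gamma,K_1,K_2\}$, among any $\lceil C\log N\rceil$ cyclically consecutive visits to a left coset of $K$, one is followed by the block $w$. For a suitable $C$ and large $N$, $P(G^c)\le N^{-10}$.
\end{Lemma}
\begin{proof}
Condition on the number $J$ of $\mu$-steps equal to $e$ and on the sequence of the other $\mu$-steps. By Lemma \ref{lazy} we may assume that $J\ge cN$. The times of the steps $e$ are given by independent Bernoulli variables of mean $J/N$, conditioned on an event of probability at least $1/(N+1)$. The block of each such step equals $w$ with a fixed positive probability, independently.

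Drop the conditioning on the Bernoulli variables, and let the path stay put if the other steps run out. At every time, the next block is then $w$ with probability at least $c$, given the past. So $k$ successive visits to $X_tK$, starting at a given time $t$, all fail with probability at most $(1-c)^k$. Multiply by $N+1$ and sum over $t$ and $K$. A cyclic run consists of at most two ordinary runs.
\end{proof}

\begin{Lemma}\label{swap}
Let $(K,x,K')$ be one of $(H,z,\{e\})$, $(K_1,a,K_0)$ and $(K_2,b,K_0)$. Call a small step \emph{movable} if it starts in $K$ and equals $e$ or $x$. Condition on the loop up to permutations of its movable steps. For a time $t$ and $k\ge1$, consider the event that $X_t\in K'$ and that each of $e,x$ occurs at least $k$ times as a movable step, both before and after $t$. Its conditional probability is at most $Ck^{-1/2}$.
\end{Lemma}
\begin{proof}
Since $x$ is central in $K$, such a permutation multiplies each position on the left by a power of $x$. It preserves the times spent in $K$, the endpoint and the weight. So the conditional arrangement is uniform.

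The condition $X_t\in K'$ determines the number of movable steps $x$ before $t$. It therefore determines all four counts $y_1,\dots,y_4$, and their probability $p$ is proportional to $1/\prod y_i!$. Suppose that all $y_i\ge k$. Let $p_{\pm j}$ be the probabilities when the number of movable steps $x$ before $t$ is changed by $\pm j$. For $1\le j\le\sqrt k/4$,
$$\frac{p_jp_{-j}}{p^2}=\prod_{i=1}^4\frac{y_i!^2}{(y_i+j)!\,(y_i-j)!}\ge\Big(1-\frac jk\Big)^{4j}\ge\frac34 .$$
So $p_j+p_{-j}\ge p$ for all these $j$, which gives $p\le Ck^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{top} for polynomial growth]
Let $\mathcal N_i$ be the number of visits to $K_i$. Let $Y$ be the number of $t\in[N^{1-\beta},N-N^{1-\beta}]$ with $X_t=e$. We must show that $EY\le CA_NN^{-\beta}$.

For $i=1,2$, apply Lemma \ref{swap} with $K=K_i$ at the $p$-th return to $K_i$. On $G$ we may take $k=\lfloor\min(p,\mathcal N_i-p)/(C\log N)\rfloor$, and we use the trivial bound when this is zero. Summing over $p$ gives
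\begin{equation}\label{coset}
E(\mathcal N_01_G\mid\mathcal N_i)\le C(\mathcal N_i\log N)^{1/2}.
\end{equation}
Next apply Lemma \ref{swap} with $K=H$. On $G$ we may take $k\ge cN^{1-\beta}/\log N$. These permutations preserve the times of the visits to $K_0$, $K_1$ and $K_2$. Hence, by (\ref{coset}), for $i=1,2$,
\begin{align*}
E(Y;\mathcal N_i\le N^{11/12})&\le C\Big(\frac{\log N}{N^{1-\beta}}\Big)^{1/2}E(\mathcal N_0;\mathcal N_i\le N^{11/12})+N^{-9}\\
&\le CN^{\beta/2-1/24}\log N .
\end{align*}

It remains to treat the event $B=\{\mathcal N_1>N^{11/12},\ \mathcal N_2>N^{11/12}\}$. At most $N^{1/12}$ left cosets of each of $K_1,K_2$ receive more than $N^{11/12}$ visits. Their intersections make up at most $N^{1/6}$ cosets of $K_0$. By rotation invariance,
$$P(B,\ \mathcal N_0\le N^{3/4})\le N^{1/6}N^{3/4}/N=N^{-1/12}.$$
By (\ref{coset}), $P(\mathcal N_0>N^{3/4})\le CN^{-1/4}(\log N)^{1/2}$. So $P(B)\le CN^{-1/12}$. Lemma \ref{loc} and the Cauchy--Schwarz inequality give $E(Y;B)\le CA_NN^{-1/24}$.
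\end{proof}

\begin{Example}\label{ex}
Let $\Gamma$ be virtually $\mathbb Z$ or $\mathbb Z^2$. We choose inductively finite symmetric generating sets $e\in S_1\subset S_2\subset\cdots$, with union $\Gamma$ and $|S_j|\ge4^j$. Put
$$\mu=\sum_{j\ge1}2^{-j}\frac{1_{S_j}}{|S_j|}.$$
Thus each step first chooses an index $j$ and then a uniform element of $S_j$. If the largest index in the first $n$ steps is $j$, then $X_n=e$ has conditional probability at most $1/|S_j|$. Hence
$$\sum_{n\ge1}u_n\le\sum_j\frac1{|S_j|}\sum_{n\ge1}(1-2^{-j})^n\le\sum_j\frac{2^j}{|S_j|}<\infty .$$
So the walk is symmetric, irreducible, aperiodic and transient. Since $\Gamma$ is amenable, Kesten's criterion gives $R=1$, and therefore $F(R)<1$.

Suppose that $S_1,\dots,S_j$ have been chosen. Let $u_n^{(j)}$ and $f_n^{(j)}$ be the parts of $u_n$ and $f_n$ that use only indices at most $j$. Their ratio is that of a symmetric finitely supported walk. Such a walk is recurrent on $\Gamma$, see \cite[Theorem 3.24]{W1}. So there is $n_j>n_{j-1}$ with $f^{(j)}_{n_j}\le u^{(j)}_{n_j}/j$. Choose $S_{j+1}$ so large that $1/|S_{j+1}|\le u^{(j)}_{n_j}/j$. Then
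$$f_{n_j}\le f_{n_j}^{(j)}+\frac1{|S_{j+1}|}\le\frac{2u_{n_j}}j .$$
Thus $\liminf f_n/u_n=0$. Put $w(n_j)=1/(ju_{n_j})$, and $w(n)=0$ for all other $n$. Then $E(w(\tau);\tau<\infty)<\infty$, while $E(w(L))=\infty$. So (b) and (c) of Theorem \ref{t3} both fail for $\Gamma$.
\end{Example}

\end{document}
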